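\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\bs{\boldsymbol}
\def\mc{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{SIS Epidemic Model under Mobility with Memory\\ on Multi-layer Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the SIS epidemic model on finitely many patches when individuals of several classes travel according to a general jump process. Travel does not depend on health, but it may have arbitrary memory. For Markovian travel, Abhishek and Srivastava proved that the epidemic converges to a disease-free or an endemic equilibrium. We determine exactly which mobility patterns lead to convergence. Call the mobility \emph{settling} if its matrix of discounted residence times has a limit. Under a mild residence assumption, the prevalence converges for all positive rates and all initial conditions if and only if the mobility is settling. If it is not settling, then for almost every choice of rates no solution converges to a state that is endemic in all patches. All stationary processes and all time-homogeneous Markov chains are settling. For settling mobility that connects the patches and satisfies the residence assumption, we obtain a reproduction number that separates global extinction from convergence to a unique endemic equilibrium, and we prove stability under persistent perturbations. If, moreover, patch occupancies are bounded below and flows are bounded, then the stochastic model with $N$ individuals follows the deterministic one for a time exponential in $N$. Finally, an example shows that memory alone can move an epidemic across the threshold.
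\end{abstract}

\section{Introduction}

Epidemic models in patchy environments describe a contagion that is transmitted within spatial regions (patches) and is carried between them by travelers. Travel is usually modeled by a Continuous Time Markov Chain (CTMC). This makes every stay exponentially distributed and every destination independent of the earlier itinerary. Mobility data, however, show return trips and waiting times that depend on the past~\cite{matamalas}, and lengths of stay are known to affect spatial spread~\cite{poletto}.

In this paper, we remove the Markov assumption from the multi-layer SIS (Susceptible-Infected-Susceptible) model. We let the itinerary of an individual be a general jump process, and we ask which property of that process makes the epidemic converge.

The threshold theory of network SIS models goes back to Lajmanovich and Yorke~\cite{LY}. Delmas, Lefki and Zitt~\cite{DLZ} describe all equilibria and their basins for reducible, possibly infinite, families of groups that do not move. Patch models with Markovian dispersal are analyzed in~\cite{arino,ABLN,CSSW}. When the dispersal rate depends on health, convergence may fail: Li, Song, Zhang and Zhou~\cite{LSZZ} construct an unstable endemic equilibrium on four patches and periodic solutions on an interval. We therefore keep travel independent of health.

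The work closest to ours is that of Abhishek and Srivastava~\cite{AS}, in which each class moves according to its own irreducible CTMC. Their Theorem~1 states that the sign of a spectral abscissa decides between a globally stable disease-free equilibrium and an almost globally stable endemic equilibrium. In~\cite{AS2}, they allow class-dependent rates and treat layers that are not strongly connected through a reduced model on the sinks of the layers. Their Lyapunov arguments use the finite-dimensional differential equation that the Markov property provides.

Particular forms of memory have also been considered. Nakata and R\"ost~\cite{NR} prove a global threshold theorem for a related delay model with fixed travel times and infection during transport. Meng and Masuda~\cite{MM} compute the SIS threshold under a second-order random walk. Pang and Pardoux~\cite{PP} prove limit theorems for multi-patch models with general infectious periods and Markovian migration. For Markovian population processes, the deterministic approximation and its validity over long times are studied in~\cite{kurtz,AD,prodhomme}. We are not aware of an earlier threshold theorem for general non-Markovian mobility, or of a necessary condition on the mobility for convergence.

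We make four contributions. First, we formulate the model for general mobility and show that it contains the model of~\cite{AS}. Second, we prove the threshold theorem for all settling mobility that connects the patches and satisfies a residence assumption (Theorem~\ref{thm:main}). This covers every stationary process that connects the patches, with no mixing or moment hypothesis. When all recovery rates are positive, we prove convergence without connectivity. Third, we show that settling is necessary: without it, convergence to a state that is endemic in all patches fails for almost all rates (Theorem~\ref{thm:converse}). Fourth, in the connected case with occupancies bounded below and bounded flows, we prove that the deterministic model approximates a finite population for an exponentially long time (Theorem~\ref{thm:finite}). In~\cite{AS}, this approximation is illustrated by simulation.

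The main step is to follow the infection along each itinerary. This reduces the long-time behavior to a map on $\mathbb{R}^n$, whatever the memory of the mobility. The tools that we then apply are classical: comparison for monotone subhomogeneous maps~\cite{kras}, bounds on upper and lower limits~\cite{thieme} in the relaxed form of Barles and Perthame~\cite{BP}, and the graphical coupling of Harris~\cite{harris}. The converse rests on analyticity in the discount rates.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:analysis} analyzes it. Section~\ref{sec:num} works out two examples, and Section~\ref{sec:concl} concludes. Supporting proofs are in the Appendix.

\medskip\noindent
{\it Mathematical notation:} Inequalities, maxima and positive parts $(\cdot)^+$ of vectors and matrices are entrywise. We write $\bs v\gg\bs w$ if $v_i>w_i$ for every $i$. The extreme entries of $\bs v$ are $v_{\min}$ and $v_{\max}$, and $\|\bs v\|=\max_i|v_i|$. For a square matrix $M$, $\rho(M)$ is the spectral radius, $\mu(M)$ is the largest real part of an eigenvalue, and $[M]_{\mc C}$ is the principal submatrix indexed by $\mc C$. The indicator of an event is $\ind{\cdot}$.

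\section{SIS Model under Multi-layer Mobility with Memory}\label{sec:model}

Let $\mc V=\{1,\dots,n\}$ be the set of patches, and let there be $m$ classes. A \emph{compartment} is a pair $k=(i,\alpha)$ of a patch and a class. The \emph{mobility} is a random process $Y_t=(X_t,A_t)$, $t\ge0$, that gives the patch and the class of an individual drawn at random from the population. Its paths are right-continuous and have finitely many jumps in bounded intervals. The class may be constant, as in~\cite{AS}, or may change. Throughout the paper, all patches are occupied:
\[
x_i(t):=\Prob(X_t=i)>0\qquad\text{for all } i\in\mc V,\ t\ge0 .
\]
We write $\Prob_{t,i}$ and $\E_{t,i}$ for probability and expectation conditional on $X_t=i$.

Compartment $(i,\alpha)$ has infection rate $\beta_i^\alpha>0$ and recovery rate $\delta_i^\alpha\ge0$. These rates form vectors $\bs\beta,\bs\delta\in\mathbb{R}^{nm}$. Let $b:=\beta_{\max}$, and let $B$ be the $nm\times n$ matrix defined by $(B\bs v)_{(i,\alpha)}=\beta_i^\alpha v_i$. The initial condition is a random variable $\xi_0\in[0,1]$, the probability that the individual is initially infected. It may be correlated with the itinerary.

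A \emph{profile} is a bounded Borel function $\bs y:[0,\infty)\to[0,\infty)^n$. We identify vectors with constant profiles. If the infected fractions of the patches follow $\bs y$, then the probability $\xi^{\bs y}(t)$ that an individual with itinerary $Y$ is infected solves
\begin{equation}\label{eq:xi}
\dot\xi^{\bs y}=(B\bs y(t))_{Y_t}(1-\xi^{\bs y})-\delta_{Y_t}\xi^{\bs y},\qquad \xi^{\bs y}(0)=\xi_0 .
\end{equation}
The \emph{prevalence} $z_i(t)$ of patch $i$ must be the average of these probabilities over the individuals who are present. The model is therefore
\begin{equation}\label{eq:model}
\bs z=\Psi[\bs z],\qquad\text{where}\quad \Psi_i[\bs y](t):=\E_{t,i}\,\xi^{\bs y}(t).
\end{equation}
A profile $\bs y\le\bs1$ with $\sup_t\|\bs y(t)-\Psi[\bs y](t)\|\le\eta$ is called an \emph{$\eta$-solution}.

\begin{proposition}[\bit{SIS model under general mobility}]\label{prop:model}
The following statements hold.
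\begin{enumerate}
\item Equation~\eqref{eq:model} has a unique solution $\bs z$. It is right-continuous and takes values in $[0,1]^n$. If $\E\xi_0>0$, then $\bs z(t)\ne\bs0$ for all $t$.
\item Every $\eta$-solution satisfies $\|\bs y(t)-\bs z(t)\|\le\eta e^{bt}$.
\item Suppose that classes are constant, that class $\alpha$ follows a CTMC with generator $(q^\alpha_{ij})$, and that $\xi_0$ is a function of $Y_0$. If $\pi_i^\alpha(t):=\Prob(Y_t=(i,\alpha))$ is positive for all $i,\alpha$, then $p_i^\alpha(t):=\E[\xi^{\bs z}(t)\mid Y_t=(i,\alpha)]$ solves the model of~\cite{AS,AS2}:
\begin{equation}\label{eq:markov}
\dot p_i^\alpha=\beta_i^\alpha z_i(1-p_i^\alpha)-\delta_i^\alpha p_i^\alpha+\sum_{j\ne i}q_{ji}^\alpha\frac{\pi_j^\alpha}{\pi_i^\alpha}(p_j^\alpha-p_i^\alpha),\qquad z_i=\sum_\alpha\frac{\pi_i^\alpha}{x_i}p_i^\alpha .
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
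For a constant or time-dependent vector $\bs c$ indexed by compartments, put
\[
e_{r,t}(\bs c):=\exp\Big(-\int_r^t c_{Y_\sigma}(\sigma)\,d\sigma\Big).
\]
The solution of~\eqref{eq:xi} stays in $[0,1]$. For profiles $\bs y$ and $\bs w$, variation of constants gives
\begin{align}
\xi^{\bs y}(t)&=\xi_0\,e_{0,t}(\bs\delta+B\bs y)+\int_0^t(B\bs y(r))_{Y_r}\,e_{r,t}(\bs\delta+B\bs y)\,dr,\label{eq:voc}\\
\xi^{\bs y}(t)-\xi^{\bs w}(t)&=\int_0^t\big(B\bs y(r)-B\bs w(r)\big)_{Y_r}\big(1-\xi^{\bs w}(r)\big)\,e_{r,t}(\bs\delta+B\bs y)\,dr.\label{eq:diff}
\end{align}
Consequently,
\begin{equation}\label{eq:lip}
\big\|(\Psi[\bs y](t)-\Psi[\bs w](t))^+\big\|\le b\int_0^t\big\|(\bs y(r)-\bs w(r))^+\big\|\,dr .
\end{equation}
Thus $\Psi$ preserves order, and \eqref{eq:lip} also holds without the positive parts. Picard iteration gives a unique fixed point, and Gronwall's inequality gives (ii). Each $\Psi[\bs y]$ is right-continuous by dominated convergence. The bound $\xi^{\bs z}(t)\ge\xi_0e^{-\delta_{\max}t}$ completes (i).

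For (iii), $\xi^{\bs z}(t)$ depends only on the path up to time $t$. The Markov property then yields
\[
\frac{d}{dt}(\pi_i^\alpha p_i^\alpha)=\pi_i^\alpha\big(\beta_i^\alpha z_i(1-p_i^\alpha)-\delta_i^\alpha p_i^\alpha\big)+\sum_jq_{ji}^\alpha\pi_j^\alpha p_j^\alpha,\qquad \dot\pi_i^\alpha=\sum_jq_{ji}^\alpha\pi_j^\alpha ,
\]
and~\eqref{eq:markov} follows from the product rule.
\end{proof}

\section{Analysis of SIS Model under Mobility with Memory}\label{sec:analysis}

We use the following assumption, which says that patches do not exchange their whole population arbitrarily fast.

\begin{assumption}[\bit{Residence}]\label{as:res}
There are $h,\gamma>0$ and $t_0\ge h$ such that $\Prob_{t,i}(X_r=i)\ge\gamma$ for all $i\in\mc V$, $t\ge t_0$ and $r\in[t-h,t]$.
\end{assumption}

For $\bs c\gg\bs0$ in $\mathbb{R}^{nm}$, define the $n\times nm$ matrix $G(t;\bs c)$ by
\begin{equation}\label{eq:G}
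G_{ik}(t;\bs c):=\E_{t,i}\int_0^t\ind{Y_r=k}\,e_{r,t}(\bs c)\,dr .
\end{equation}
This is the mean discounted time that the present occupants of patch $i$ have spent in compartment $k$. It involves the mobility only.

\begin{definition}[\bit{Settling mobility}]
The mobility is \emph{settling} if $G(\bs c):=\lim_{t\to\infty}G(t;\bs c)$ exists for every $\bs c\gg\bs0$. A settling mobility is \emph{connected} if the $n\times n$ matrix $G(\bs c)B$ is irreducible.
\end{definition}

By Lemma~\ref{lem:Phi} below, connectedness does not depend on $\bs c$ or $\bs\beta$. It does not require any single layer to be strongly connected. The next result is proved in Appendix~\ref{app:examples}.

\begin{proposition}[\bit{Classes of settling mobility}]\label{prop:examples}
The mobility is settling and satisfies Assumption~\ref{as:res} in each of the following cases:
\begin{enumerate}
\item $Y$ is stationary; or, more generally, there is a stationary mobility $\tilde Y$ with all patches occupied such that, for each $T$, the law of $(Y_{t+\sigma})_{0\le\sigma\le T}$ converges in total variation to that of $(\tilde Y_\sigma)_{0\le\sigma\le T}$ as $t\to\infty$;
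\item $Y$ is a time-homogeneous CTMC on the compartments, irreducible or not.
\end{enumerate}
\end{proposition}

For settling mobility, define
\[
K_s:=G(\bs\delta+s\bs1)B,\qquad R_0:=\sup_{s>0}\rho(K_s)\in(0,\infty],\qquad \Phi(\bs v):=G(\bs\delta+B\bs v)B\bs v .
\]
The domain of $\Phi$ is $\mc D:=\{\bs v\ge\bs0:\bs\delta+B\bs v\gg\bs0\}$, which contains every $\bs v\gg\bs0$. If $\bs\delta\gg\bs0$, then $\mc D=[0,\infty)^n$ and, by Lemma~\ref{lem:Phi}, $R_0=\rho(K_0)$. We call $\bs0$ the \emph{disease-free equilibrium}, and a fixed point $\bs z^*\gg\bs0$ of $\Phi$ an \emph{endemic equilibrium}. Finally, let $\mc I$ be the set of patches $i$ such that $z_i(t)>0$ at arbitrarily large times. It is non-empty if $\E\xi_0>0$, and it equals $\mc V$ if $\xi_0>0$ almost surely.

\begin{theorem}[\bit{Threshold and stability under settling mobility}]\label{thm:main}
Let the mobility be settling and satisfy Assumption~\ref{as:res}. If it is connected, then for all $\bs\beta\gg\bs0$ and $\bs\delta\ge\bs0$:
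\begin{enumerate}
\item an endemic equilibrium $\bs z^*$ exists if and only if $R_0>1$, and it is then unique;
\item if $R_0\le1$, then $\bs z(t)\to\bs0$ for every initial condition;
\item if $R_0>1$ and $\E\xi_0>0$, then $\bs z(t)\to\bs z^*$;
\item in cases (ii) and (iii), for each $\epsilon>0$ there is $\eta>0$ such that every $\eta$-solution satisfies $\sup_{t\ge0}\|\bs y(t)-\bs z(t)\|\le\epsilon$. In case (iii), this supremum is at most $C\eta$, with $C$ independent of $\eta$ and $\bs y$.
\end{enumerate}
Whether or not the mobility is connected:
\begin{enumerate}\setcounter{enumi}{4}
\item if $\bs\delta\gg\bs0$, then for every initial condition $\bs z(t)$ converges to the largest fixed point of $\Phi$ that vanishes outside $\mc I$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first is proved in Appendix~\ref{app:Phi}.

\begin{lemma}[\bit{The limit map}]\label{lem:Phi}
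Let the mobility be settling.
\begin{enumerate}
\item $G$ is continuous and non-increasing, $G(\bs c)\bs c=\bs1$, and the zero pattern of $G(\bs c)$ does not depend on $\bs c$. If $G_{ik}(\bs c)>0$, $\bs c'\ge\bs c$ and $c'_k>c_k$, then $G_{ik}(\bs c')<G_{ik}(\bs c)$.
\item $\Phi$ is continuous and order-preserving on $\mc D$, and $\Phi\le\bs1$.
\item For $\bs v\in\mc D$ and $\tau\ge0$, there is a function $\omega(t)\to0$ such that every profile $\bs y\le\bs1$ with $\bs y\le\bs v$ on $[\tau,\infty)$ satisfies $\Psi[\bs y](t)\le\Phi(\bs v)+\omega(t)\bs1$. If instead $\bs y\ge\bs v$ on $[\tau,\infty)$, then $\Psi[\bs y](t)\ge\Phi(\bs v)-\omega(t)\bs1$.
\item Let $\bs v,\bs w\in\mc D$ satisfy $\Phi(\bs v)\le\bs v$ and $\bs w\le\Phi(\bs w)$. If $v_i>0$ whenever $w_i>0$, then $\bs w\le\bs v$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\bit{Robust persistence}]\label{lem:pers}
Let the mobility be settling and satisfy Assumption~\ref{as:res}. Suppose that $\mc C\subset\mc V$ meets $\mc I$ and that, for some $s>0$, $[K_s]_{\mc C}$ is irreducible with spectral radius greater than one. Then there are $\eta_0,\epsilon_0,\tau>0$ such that every $\eta_0$-solution satisfies $y_i(t)\ge\epsilon_0$ for all $i\in\mc C$ and $t\ge\tau$.
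\end{lemma}

\begin{proof}
\emph{Step 1: the infection reaches all of $\mc C$.} Let $\kappa:=b+\delta_{\max}$. By~\eqref{eq:voc}, for all patches $i,j$,
\begin{equation}\label{eq:spread}
z_i(t)\ge\beta_{\min}\int_0^te^{-\kappa(t-r)}\,\Prob_{t,i}(X_r=j)\,z_j(r)\,dr .
\end{equation}
Let $j\in\mc I$, and choose $t_1\ge t_0$ with $z_j(t_1)>0$. The function $J(t):=\int_{t-h}^tz_j(r)\,dr$ is continuous. Taking $i=j$ in~\eqref{eq:spread} gives $z_j(t)\ge\beta_{\min}\gamma e^{-\kappa h}J(t)$ for $t\ge t_0$. By right-continuity of $z_j$, $J$ is positive just after $t_1$. If $J$ had a first zero $t_2>t_1$, then $z_j$ would be positive on $(t_1,t_2)$, which forces $J(t_2)>0$. Hence $z_j$ is bounded away from zero on compact subsets of $(t_1,\infty)$.

Now let $(K_s)_{ij}>0$. By Lemma~\ref{lem:Phi}(i),
\[
\int_{t_1}^te^{-\kappa(t-r)}\,\Prob_{t,i}(X_r=j)\,dr\ \longrightarrow\ \sum_\alpha G_{i,(j,\alpha)}(\kappa\bs1)>0 .
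\]
Thus $i\in\mc I$ by~\eqref{eq:spread}. Irreducibility gives $\mc C\subset\mc I$.

\emph{Step 2: a small lower bound propagates.} Let $\bs u$ be the Perron vector of $[K_s]_{\mc C}$, extended by zero and scaled so that $\|\bs u\|=1$. Put $u_*:=\min_{i\in\mc C}u_i$. There are $\varrho>1$ and $T>0$ such that, for all large $t$,
\begin{equation}\label{eq:window}
\E_{t,i}\int_{t-T}^t(B\bs u)_{Y_r}\,e_{r,t}(\bs\delta+s\bs1)\,dr\ge\varrho\,u_i,\qquad i\in\mc C .
\end{equation}
Indeed, with the integral taken over $[0,t]$ the left side tends to $(K_s\bs u)_i$, and the omitted part is at most $be^{-sT}/s$.

By Step 1, we can choose $\tau>T$ and $\theta\in(0,s/b]$ such that \eqref{eq:window} holds for $t\ge\tau$ and $\bs z\ge2\theta\bs u$ on $[\tau-T,\tau]$. Let
\[
\eta_0:=\theta u_*\min\{e^{-b\tau},\varrho-1\},
\]
and let $\bs y$ be an $\eta_0$-solution. Proposition~\ref{prop:model}(ii) gives $\bs y\ge\theta\bs u$ on $[\tau-T,\tau]$.

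Define $\bs w:=\bs y$ on $[0,\tau]$ and $\bs w:=\max\{\bs y,\theta\bs u\}$ afterwards. Then $\bs w$ dominates the profile $\theta\bs u\,\ind{t\ge\tau-T}$. Apply~\eqref{eq:voc} to that profile, and use $\theta B\bs u\le s\bs1$ and~\eqref{eq:window}. This gives $\Psi[\bs w](t)\ge\varrho\theta\bs u$ for $t\ge\tau$. By~\eqref{eq:lip}, for $i\in\mc C$ and $t\ge\tau$,
\[
y_i(t)\ge\varrho\theta u_i-\eta_0-b\int_\tau^t\|\bs w-\bs y\|\,dr\ge\theta u_i-b\int_\tau^t\|\bs w-\bs y\|\,dr .
\]
Since $w_i=y_i$ outside $\mc C$, we obtain $\|\bs w(t)-\bs y(t)\|\le b\int_\tau^t\|\bs w-\bs y\|\,dr$. Gronwall's inequality gives $\bs w=\bs y$. The lemma follows with $\epsilon_0=\theta u_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Statement (i) is proved in Appendix~\ref{app:Phi}. We treat convergence and stability together by means of the relaxed limits
\[
\overline z_i:=\lim_{\eta\downarrow0}\ \sup\{y_i(t):\bs y\text{ is an $\eta$-solution},\ t\ge1/\eta\},
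\]
and $\underline z_i$, defined with the infimum in place of the supremum. For every $\bs v\gg\bs0$,
\begin{equation}\label{eq:relaxed}
\overline{\bs z}\le\bs v\ \Rightarrow\ \overline{\bs z}\le\Phi(\bs v),\qquad\qquad \underline{\bs z}\ge\bs v\ \Rightarrow\ \underline{\bs z}\ge\Phi(\bs v).
\end{equation}
To see this, suppose first that $\overline{\bs z}\ll\bs v$. For some $\eta_1>0$, all $\eta_1$-solutions lie below $\bs v$ on $[1/\eta_1,\infty)$. By Lemma~\ref{lem:Phi}(iii), every $\eta$-solution with $\eta\le\eta_1$ satisfies $\bs y(t)\le\Phi(\bs v)+(\eta+\omega(t))\bs1$. Hence $\overline{\bs z}\le\Phi(\bs v)$. Continuity of $\Phi$ extends this to $\overline{\bs z}\le\bs v$. The second implication is proved in the same way.

\smallskip\noindent\textbf{Convergence to the disease-free equilibrium:}
Let $R_0\le1$, and let $\bs u_s$ be the Perron vector of $K_s$ with norm one. For $0<s'<s$, we have $K_s\bs u_{s'}\le K_{s'}\bs u_{s'}\le\bs u_{s'}$. A limit point $\bs u$ of $\bs u_{s'}$ as $s'\downarrow0$ therefore satisfies $K_s\bs u\le\bs u$ for every $s>0$. Since $\bs u\ge\bs0$ is non-zero and $K_s$ is irreducible, $\bs u\gg\bs0$.

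Suppose that $\overline{\bs z}\ne\bs0$, and let $\theta>0$ be the least number with $\overline{\bs z}\le\theta\bs u$. Take $0<s<\theta(B\bs u)_{\min}$. No row of $G$ vanishes, so~\eqref{eq:relaxed} and Lemma~\ref{lem:Phi}(i) give
\[
\overline{\bs z}\le\Phi(\theta\bs u)\ll\theta K_s\bs u\le\theta\bs u .
\]
This contradicts the choice of $\theta$. Hence $\overline{\bs z}=\underline{\bs z}=\bs0$. Since $\bs z$ is an $\eta$-solution for every $\eta$, (ii) follows.

\smallskip\noindent\textbf{Convergence to the endemic equilibrium:}
Let $R_0>1$ and $\E\xi_0>0$. Lemma~\ref{lem:pers} with $\mc C=\mc V$ gives $\overline{\bs z}\ge\underline{\bs z}\gg\bs0$. By~\eqref{eq:relaxed}, $\overline{\bs z}\le\Phi(\overline{\bs z})$ and $\Phi(\underline{\bs z})\le\underline{\bs z}$. Two applications of Lemma~\ref{lem:Phi}(iv) give $\overline{\bs z}\le\bs z^*\le\underline{\bs z}$. This proves (iii).

\smallskip\noindent\textbf{Stability under persistent perturbations:}
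In both cases $\overline{\bs z}=\underline{\bs z}$. Given $\epsilon>0$, there is thus $\eta_1>0$ such that all $\eta_1$-solutions, including $\bs z$, are within $\epsilon/2$ of this vector on $[1/\eta_1,\infty)$. By Proposition~\ref{prop:model}(ii), $\eta:=\min\{\eta_1,\epsilon e^{-b/\eta_1}\}$ has the property required in (iv).

For the linear bound in case (iii), take $\eta_0,\epsilon_0,\tau$ from Lemma~\ref{lem:pers}. For $t\ge\tau$, define
\[
g_{t,i}(r):=\frac1{z_i(t)}\,\E_{t,i}\big[(B\bs z(r))_{Y_r}\big(1-\xi^{\bs z}(r)\big)e_{r,t}(\bs\delta)\big].
\]
Integrating~\eqref{eq:xi} against $e_{r,t}(\bs\delta)$ shows that $\int_0^tg_{t,i}\le1$. Also $0\le g_{t,i}\le b/\epsilon_0$, so an interval of length $\ell:=\epsilon_0/(2b)$ carries mass at most $1/2$. With $\kappa_0:=\beta_{\min}\epsilon_0$, it follows that
\[
\int_0^te^{-\kappa_0(t-r)}g_{t,i}(r)\,dr\le q:=\tfrac12\big(1+e^{-\kappa_0\ell}\big)<1 .
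\]
Let $\bs y$ be an $\eta$-solution with $\eta\le\eta_0$, and set $\Theta:=\sup_{t\ge\tau}\max_i|y_i(t)-z_i(t)|/z_i(t)$, which is finite. Use~\eqref{eq:diff} with $\bs w=\bs z$ and split the integral at $\tau$. For $r\ge\tau$ we have $e_{r,t}(\bs\delta+B\bs y)\le e^{-\kappa_0(t-r)}e_{r,t}(\bs\delta)$. Therefore
\[
|y_i(t)-z_i(t)|\le\eta+b\int_0^\tau\eta e^{br}dr+q\Theta z_i(t)=\eta e^{b\tau}+q\Theta z_i(t),\qquad t\ge\tau .
\]
Hence $\Theta\le\eta e^{b\tau}/(\epsilon_0(1-q))$. Proposition~\ref{prop:model}(ii) covers $t\le\tau$, and taking $C\ge1/\eta_0$ covers $\eta>\eta_0$. This proves (iv).

\smallskip\noindent\textbf{Convergence without connectivity:}
Let $\bs\delta\gg\bs0$, and put $\bs v:=\liminf_t\bs z(t)$ and $\bs v':=\limsup_t\bs z(t)$. Apply Lemma~\ref{lem:Phi}(iii) to $(\bs v-\epsilon\bs1)^+$ and to $\bs v'+\epsilon\bs1$, and let $\epsilon\downarrow0$. This gives $\Phi(\bs v)\le\bs v$ and $\bs v'\le\Phi(\bs v')$.

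We claim that $\bs w\le\bs v$ for every $\bs w\ge\bs0$ that vanishes outside $\mc I$ and satisfies $\bs w\le\Phi(\bs w)$. Taking $\bs w=\bs v'$ then shows that $\bs z(t)$ converges to a fixed point. Taking for $\bs w$ any fixed point that vanishes outside $\mc I$ shows that the limit is the largest one.

By Lemma~\ref{lem:Phi}(iv), the claim holds if $\mc S:=\{i:v_i=0<w_i\}$ is empty. Suppose that it is not, and let $M:=G(\bs\delta+B\bs w)B$. If $v_i=0$, then $\Phi_i(\bs v)=0$, and so $M_{ij}=0$ whenever $v_j>0$. Thus $w_i\le\sum_{j\in\mc S}M_{ij}w_j$ for $i\in\mc S$, which implies $\rho([M]_{\mc S})\ge1$. Hence there is $\mc C\subset\mc S\subset\mc I$ such that $[M]_{\mc C}$ is irreducible with spectral radius at least one.

Since $w_j>0$ on $\mc C$, Lemma~\ref{lem:Phi}(i) shows that $[K_0]_{\mc C}$ strictly exceeds $[M]_{\mc C}$ at each positive entry. So $\rho([K_0]_{\mc C})>1$, and by continuity $\rho([K_s]_{\mc C})>1$ for small $s>0$. Lemma~\ref{lem:pers} now gives $v_i>0$ on $\mc C$, contradicting $\mc C\subset\mc S$.
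\end{proof}

\begin{remark}[\bit{The Markovian case}]\label{rem:markov}
Consider~\eqref{eq:markov} with irreducible layers. Let $Q$ be the block-diagonal generator and $\bs\pi^*\gg\bs0$ the limiting distribution. Put $D:=\diag(\bs\delta)$ and $L^*:=-\diag(\bs\pi^*)^{-1}Q^\top\diag(\bs\pi^*)$. Let $\bar F^*$ be the $n\times nm$ matrix whose $(i,(i,\alpha))$ entry is the limiting share of class $\alpha$ in patch $i$, all other entries being zero. Formula~\eqref{eq:Gmarkov} in Appendix~\ref{app:examples} gives
\[
G(\bs c)=\bar F^*(\diag(\bs c)+L^*)^{-1}.
\]
The mobility is therefore connected, and $\rho(K_s)=\rho\big(B\bar F^*(D+sI+L^*)^{-1}\big)$. For $F\ge0$ and a non-singular M-matrix $V$, $\rho(FV^{-1})-1$ has the sign of $\mu(F-V)$~\cite{vdDW}. Hence $R_0>1$ if and only if $\mu(B\bar F^*-D-L^*)>0$, which is the threshold of~\cite{AS,AS2}.

Convergence passes to the classes. Below or at the threshold, use $p_i^\alpha\le z_ix_i/\pi_i^\alpha$. Above it, \eqref{eq:diff} gives $\xi^{\bs z^*}(t)-\xi^{\bs z}(t)\to0$ uniformly over paths, so $\bs p(t)\to(\diag(\bs\delta+B\bs z^*)+L^*)^{-1}B\bs z^*$.

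Lyapunov stability follows from Theorem~\ref{thm:main}(iv) and the same two estimates. Indeed, changing $\bs p(0)$ by at most $\epsilon$ changes $\Psi$ by at most $\epsilon$. A relative change of at most $\epsilon$ in $\bs\pi(0)$ multiplies the law of $Y$ by a density in $[1-\epsilon,1+\epsilon]$, which changes $\Psi$ by at most $2\epsilon/(1-\epsilon)$. The perturbed prevalence is thus an $O(\epsilon)$-solution.
\end{remark}

We next show that the settling hypothesis cannot be weakened.

\begin{theorem}[\bit{Necessity of settling}]\label{thm:converse}
Suppose that the mobility is not settling. Then, for Lebesgue-almost every $(\bs\beta,\bs\delta)\in(0,\infty)^{2nm}$:
\begin{enumerate}
\item there is no initial condition for which $\bs z(t)$ converges to a vector $\bs v\gg\bs0$;
\item if $\bs\beta\gg\bs\delta$ and $\xi_0$ is bounded below by a positive constant, then $\bs z(t)$ has no limit.
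\end{enumerate}
Consequently, a mobility that satisfies Assumption~\ref{as:res} is settling if and only if $\bs z(t)$ converges for all positive rates and all initial conditions.
\end{theorem}

\begin{proof}
Formula~\eqref{eq:G} defines $G(t;\cdot)$ as a holomorphic function on $\{\bs c\in\mathbb{C}^{nm}:\operatorname{Re}\bs c\gg\bs0\}$, with entries bounded by $1/(\operatorname{Re}\bs c)_{\min}$. Choose a real $\bs c^0\gg\bs0$ at which $G(t;\bs c^0)$ does not converge. By Montel's theorem, there are two sequences of times tending to infinity along which $G(t;\cdot)$ converges to holomorphic functions $G^1$ and $G^2$ with $G^1(\bs c^0)\ne G^2(\bs c^0)$. Let
\[
\mc Z:=\big\{(\bs\lambda,\bs\delta)\in(0,\infty)^{2nm}:\ G^1(\bs\lambda+\bs\delta)\bs\lambda=G^2(\bs\lambda+\bs\delta)\bs\lambda\big\}.
\]
The non-zero matrix $G^1(\bs c^0)-G^2(\bs c^0)$ cannot annihilate every $\bs\lambda$ with $\bs0\ll\bs\lambda\ll\bs c^0$. Thus $\mc Z$ is the zero set of a real-analytic map that does not vanish identically on the connected open set $(0,\infty)^{2nm}$. Such a set has measure zero.

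For real $\bs c\gg\bs0$, we have $(G(t;\bs c)\bs c)_i=1-\E_{t,i}\,e_{0,t}(\bs c)\to1$. So $G^1(\bs c)$ is non-negative and has no zero row. The map
\[
\Gamma(\bs\lambda,\bs\delta):=(\bs\beta,\bs\delta),\qquad \beta_i^\alpha:=\frac{\lambda_{(i,\alpha)}}{\big(G^1(\bs\lambda+\bs\delta)\bs\lambda\big)_i},
\]
is therefore smooth from $(0,\infty)^{2nm}$ to itself, and $\Gamma(\mc Z)$ has measure zero.

Suppose that $\bs z(t)\to\bs v\gg\bs0$ for rates $(\bs\beta,\bs\delta)$, and put $\bs\lambda:=B\bs v$. Equation~\eqref{eq:diff} with $\bs y=\bs v$ and $\bs w=\bs z$ gives $\Psi[\bs v](t)-\bs z(t)\to\bs0$. By~\eqref{eq:voc}, $G(t;\bs\lambda+\bs\delta)\bs\lambda\to\bs v$. Hence $(\bs\lambda,\bs\delta)\in\mc Z$ and $(\bs\beta,\bs\delta)=\Gamma(\bs\lambda,\bs\delta)$. This proves (i) for all rates outside $\Gamma(\mc Z)$.

For (ii), choose $\theta>0$ with $\xi_0\ge\theta$ and $(1-\theta)\bs\beta\ge\bs\delta$. By~\eqref{eq:xi}, $\xi^{\theta\bs1}\ge\theta$, so $\Psi[\theta\bs1]\ge\theta\bs1$. Inequality~\eqref{eq:lip} and Gronwall's inequality give $\bs z(t)\ge\theta\bs1$ for all $t$. A limit would then contradict (i). The final equivalence follows from (ii) and Theorem~\ref{thm:main}(v).
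\end{proof}

Some tests for extinction need no information about the memory of the mobility.

\begin{corollary}[\bit{Conditions for extinction}]\label{cor}
Let the mobility be settling and connected, and let it satisfy Assumption~\ref{as:res}. For all solutions to converge to $\bs0$,
\begin{enumerate}
\item it is sufficient that $\bs\delta\ge\bs\beta$;
\item it is necessary that $\sum_ix_i^*(\delta_i-\beta_i)\ge0$, provided that the rates do not depend on the class and $x_i(t)\to x_i^*$ for every $i$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}, all solutions converge to $\bs0$ exactly when $R_0\le1$. If $\bs\delta\ge\bs\beta$, then $K_s\bs1=G(\bs\delta+s\bs1)\bs\beta\le\bs1$ by Lemma~\ref{lem:Phi}(i). This proves (i).

For (ii), fix $s>0$, let $\bs c:=\bs\delta+s\bs1$, and let $\bs u\gg\bs0$ be the Perron vector of $K_s$. For $t\ge1$, the process $W(t):=\int_0^t(B\bs u)_{Y_r}e_{r,t}(\bs c)\,dr$ lies between two positive constants. It satisfies $\dot W=(B\bs u)_{Y_t}-c_{Y_t}W$. By Jensen's inequality, for almost every $t\ge1$,
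\[
\frac d{dt}\E\log W(t)\ge\sum_ix_i(t)\Big(\frac{\beta_iu_i}{(G(t;\bs c)B\bs u)_i}-\delta_i-s\Big).
\]
The right side tends to $\sum_ix_i^*(\beta_i/\rho(K_s)-\delta_i-s)$. This limit cannot be positive, because $\E\log W$ is bounded. Use $\rho(K_s)\le1$ and let $s\downarrow0$.
\end{proof}

For a single CTMC, the bound behind (ii) is known~\cite{GD,CSSW}. For several layers, it strengthens the necessary condition in~\cite[Corollary 1(ii)]{AS}, which asks only that $\delta_i\ge\beta_i$ in some patch.

We now turn to a population of $N$ individuals. They carry independent copies of $(Y,\xi_0)$ and are initially infected, independently, with their respective probabilities $\xi_0$. Let $Z_i(t)$ be the infected fraction of the individuals in patch $i$, with $Z_i(t)=0$ if the patch is empty. In compartment $(i,\alpha)$, a susceptible individual becomes infected at rate $\beta_i^\alpha Z_i(t)$, and an infected individual recovers at rate $\delta_i^\alpha$.

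\begin{assumption}[\bit{Occupancy and flow bounds}]\label{as:flow}
There are $x_0,\Lambda>0$ such that $x_i(t)\ge x_0$ and $\Prob(Y\text{ jumps in }(t,t+\ell])\le\Lambda\ell$ for all $i\in\mc V$ and $t,\ell\ge0$.
\end{assumption}

This holds for the model of~\cite{AS}, and for every stationary mobility with a finite mean number of jumps per unit time.

\begin{theorem}[\bit{Finite populations}]\label{thm:finite}
Let the mobility be settling and connected, let Assumptions~\ref{as:res} and~\ref{as:flow} hold, and let $\E\xi_0>0$.
\begin{enumerate}
\item For each $\epsilon>0$ there is $a>0$ such that, for all large $N$,
\[
\Prob\Big(\sup_{t\le e^{aN}}\|\bs Z(t)-\bs z(t)\|>\epsilon\Big)\le e^{-aN}.
\]
\item If $R_0>1$, there are $C,a>0$ such that, for all $N\ge1$, $T\ge0$ and $\epsilon\in(0,1]$,
\[
\Prob\Big(\sup_{t\le T}\|\bs Z(t)-\bs z(t)\|>\epsilon\Big)\le C(1+T)\,\epsilon^{-1}e^{-aN\epsilon^2}.
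\]
In particular, for some $a'>0$ the infection survives until time $e^{a'N}$ with probability tending to one.
\item If $R_0<1$ and $\bs\delta\gg\bs0$, there is $C>0$ such that the infection is extinct at time $C\log N$ with probability $1-O(1/N)$.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~\ref{app:finite}, traps $\bs Z$ between two $\eta$-solutions.

\section{Numerical Illustrations}\label{sec:num}

Both examples have two patches and one class, and all values come from closed formulas.

In the first example, each individual starts in a uniformly chosen patch and switches patches at the epochs of an independent stationary renewal process. The length of stay $S$ has mean one. The mobility is stationary, and its occupancies and flows do not depend on the law of $S$. A CTMC fitted to these data would thus be the same for every such law.

Take $\bs\delta=(1,1)^\top$ and let $\phi:=\E e^{-S}$. During an independent exponential time of mean one, the individual makes exactly $j\ge1$ jumps with probability $(1-\phi)^2\phi^{j-1}$. Summing over odd $j$ gives
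\[
G(\bs1)=\begin{bmatrix}1-g&g\\ g&1-g\end{bmatrix},\qquad g=\frac{1-\phi}{1+\phi}.
\]
For $\bs\beta=(1.3,\,0.1)^\top$, we obtain the following values.
\begin{center}
\begin{tabular}{lcccl}
\hline
Law of $S$ & $\phi$ & $g$ & $R_0$ & Limit\\
\hline
Constant & $e^{-1}$ & $0.462$ & $0.740$ & disease-free\\
Exponential (CTMC) & $1/2$ & $0.333$ & $0.884$ & disease-free\\
Gamma with shape $1/8$ & $9^{-1/8}$ & $0.136$ & $1.125$ & endemic\\
\hline
\end{tabular}
\end{center}
By Theorem~\ref{thm:finite}, the fitted CTMC predicts extinction within time $O(\log N)$. With the Gamma law, the infection survives for a time exponential in $N$.

In the second example, half of the population starts in each patch and everyone switches at the integer times. The occupancies are constant. However, for $\sigma\in[0,1)$ and integers $j\to\infty$,
\[
G_{11}(j+\sigma;\bs1)\to1-\frac{e^{-\sigma}}{1+e^{-1}} .
\]
The limit depends on $\sigma$, so the mobility is not settling and Theorem~\ref{thm:converse} applies. If both patches have the same rates $\beta>\delta$ and $\xi_0$ is a positive constant, the model reduces to the logistic equation and converges to $1-\delta/\beta$. Thus ``almost every'' in Theorem~\ref{thm:converse} cannot be replaced by ``every''.

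\section{Conclusions}\label{sec:concl}

We analyzed the multi-layer SIS model under health-independent mobility with arbitrary memory. Under a residence assumption, convergence for all positive rates and initial conditions is equivalent to convergence of the discounted residence times. When the mobility is also connected, their limit determines the epidemic threshold and the endemic equilibrium. Under occupancy and flow bounds, the deterministic model then describes a finite population for an exponentially long time. Our result for mobility that is not connected requires positive recovery rates, and we have not described the oscillations that occur when the mobility is not settling.

\appendix
\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proofs of Lemma~\ref{lem:Phi} and Theorem~\ref{thm:main}(i): The limit map and its fixed point}\label{app:Phi}

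\begin{proof}[Proof of Lemma~\ref{lem:Phi}]
(i) Monotonicity is clear from~\eqref{eq:G}. Continuity follows from the bound
\[
|G_{ik}(t;\bs c)-G_{ik}(t;\bs c')|\le\|\bs c-\bs c'\|/\min\{c_{\min},c'_{\min}\}^2 .
\]
The identity $\int_0^tc_{Y_r}e_{r,t}(\bs c)\,dr=1-e_{0,t}(\bs c)$ gives $G(\bs c)\bs c=\bs1$. Restricting~\eqref{eq:G} to $r\ge t-T$ shows that, for any $\bs c,\bs c'\gg\bs0$,
\[
G_{ik}(\bs c')\ge e^{-c'_{\max}T}\big(G_{ik}(\bs c)-e^{-c_{\min}T}/c_{\min}\big).
\]
Taking $T$ large shows that the zero pattern is constant.

For strict monotonicity, let $s:=c_k'-c_k>0$, and let $\ell(r)$ be the time spent in compartment $k$ during $[r,t]$. Then $e_{r,t}(\bs c')\le e^{-s\ell(r)}e_{r,t}(\bs c)$. For $a>0$, the set $\{r\le t:Y_r=k,\ \ell(r)\le a\}$ has measure at most $a$. Hence
\[
G_{ik}(t;\bs c)-G_{ik}(t;\bs c')\ge(1-e^{-sa})\big(G_{ik}(t;\bs c)-a\big).
\]
Take $a=G_{ik}(\bs c)/2$ and let $t\to\infty$.

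(ii) Continuity follows from (i). By~\eqref{eq:voc}, $\Phi(\bs v)=\lim_t\Psi[\bs v](t)$ for $\bs v\in\mc D$. So $\Phi$ inherits the other two properties from $\Psi$.

(iii) Let $\bs c:=\bs\delta+B\bs v$, and write $\xi^{\bs v}(t)-\xi^{\bs y}(t)$ by means of~\eqref{eq:diff}. For $t\ge\tau$, the integral over $[0,\tau]$ is at most $b(1+\|\bs v\|)\tau e^{-c_{\min}(t-\tau)}$ in absolute value. The integral over $[\tau,t]$ is non-negative if $\bs y\le\bs v$ there, and non-positive if $\bs y\ge\bs v$ there. Since $\Psi[\bs v](t)\to\Phi(\bs v)$, the claim follows.

(iv) Suppose that $\bs w\not\le\bs v$. Then $\theta:=\min\{v_j/w_j:w_j>0\}$ lies in $(0,1)$ and is attained at some $i$. Since $\Phi_i(\bs w)\ge w_i>0$, there is a compartment $k$ with $G_{ik}>0$ and $(B\bs w)_k>0$. By (i), $\Phi_i(\theta\bs w)>\theta\Phi_i(\bs w)$. This gives the contradiction
\[
\theta w_i=v_i\ge\Phi_i(\bs v)\ge\Phi_i(\theta\bs w)>\theta\Phi_i(\bs w)\ge\theta w_i.\qedhere
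\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Uniqueness follows from Lemma~\ref{lem:Phi}(iv). If $\bs z^*\gg\bs0$ is a fixed point, then $G(\bs\delta+B\bs z^*)B$ has spectral radius one. For $0<s<(B\bs z^*)_{\min}$, the matrix $K_s$ strictly exceeds it at every positive entry. Hence $R_0>1$.

Conversely, suppose that $\rho(K_s)>1$ for some $s>0$. Scale the Perron vector $\bs u\gg\bs0$ of $K_s$ so that $B\bs u\le s\bs1$. Then $\Phi(\bs u)\ge K_s\bs u\ge\bs u$. The iterates of $\Phi$ starting from $\bs u$ are non-decreasing and bounded by $\bs1$. By continuity, their limit is an endemic equilibrium.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:examples}: Classes of settling mobility}\label{app:examples}

(i) Restricting the integral in~\eqref{eq:G} to $[t-T,t]$ changes it by at most $e^{-c_{\min}T}/c_{\min}$. The restricted expression is a ratio of expectations of fixed bounded functionals of $(Y_{t-T+\sigma})_{0\le\sigma\le T}$. Both expectations converge, and the denominator $x_i(t)$ has a positive limit. Since $T$ is arbitrary, $G(t;\bs c)$ converges. By right-continuity, there is $h>0$ such that $\Prob(\tilde X_\sigma=i\text{ for all }\sigma\in[0,h])>0$ for every $i$. Convergence in total variation then gives Assumption~\ref{as:res}.

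(ii) Let $Q$ be the generator and $\pi_k(t):=\Prob(Y_t=k)$. Each $\pi_k$ is either identically zero or positive for all $t>0$, and we discard the compartments of the first kind. Fix a patch $i$, and let $\mc U$ be the set of compartments from which patch $i$ can be reached, including its own. The chain cannot enter $\mc U$ from outside. Hence $(\pi_k)_{k\in\mc U}$ solves the linear system with matrix $[Q]_{\mc U}^\top$.

By the Perron--Frobenius theorem, $\mu_0:=\mu([Q]_{\mc U})$ is an eigenvalue of $[Q]_{\mc U}$ with a non-negative eigenvector, and all other eigenvalues have smaller real part. So, for $k\in\mc U$, $e^{-\mu_0t}\pi_k(t)$ is a polynomial plus $o(1)$, and the same holds for $e^{-\mu_0t}x_i(t)$. There are $C_1,C_2>0$ such that
\[
x_i(t+1)\ge C_1\sum_{k\in\mc U}\pi_k(t)\ge C_2e^{\mu_0t},\qquad t\ge1 .
\]
The first inequality holds by the definition of $\mc U$, and the second by pairing with the eigenvector. Thus $x_i(t)\sim C_3t^de^{\mu_0t}$ for some $C_3>0$ and $d\ge0$, and all the polynomials have degree at most $d$. In particular, $\pi_k(t-\sigma)/x_i(t)$ converges for each $k\in\mc U$ and $\sigma\ge0$.

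The Feynman--Kac formula gives
\begin{equation}\label{eq:Gmarkov}
G_{ik}(t;\bs c)=\int_0^t\frac{\pi_k(t-\sigma)}{x_i(t)}\sum_\alpha\big(e^{(Q-\diag(\bs c))\sigma}\big)_{k,(i,\alpha)}\,d\sigma .
\end{equation}
The integrand equals $\E_{t,i}[\ind{Y_{t-\sigma}=k}\,e_{t-\sigma,t}(\bs c)]$. It is therefore at most $e^{-c_{\min}\sigma}$, and it vanishes for $k\notin\mc U$. By dominated convergence, the mobility is settling.

Finally, let $\nu$ be the largest exit rate of the chain. For $r\in[t-1,t]$, we have $\Prob_{t,i}(X_r=i)\ge e^{-\nu}x_i(r)/x_i(t)$. The asymptotic formula for $x_i$ bounds this away from zero for large $t$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}: Finite populations}\label{app:finite}

For quantities $W_l(t)$ attached to the individuals $l=1,\dots,N$, let $\langle W\rangle_i(t)$ be their average over the individuals in patch $i$ at time $t$. It is zero if the patch is empty.

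\begin{lemma}[\bit{Concentration of patch averages}]\label{lem:conc}
Let the individuals carry independent and identically distributed data. Let the itinerary $Y^l$ and a right-continuous process $W_l(t)\in[0,1]$ be fixed functions of the data of individual $l$. Suppose that $x_i(t)\ge x_0$ for all $i,t$. Suppose also that, on each interval of length $\ell$, $Y^l$ is constant and $W_l$ varies by at most $\Lambda'\ell$, except on an event of probability at most $\Lambda'\ell$. Then, for $\eta\in(0,1]$,
\[
\Prob\Big(\sup_{t\le T}\max_i\big|\langle W\rangle_i(t)-\E_{t,i}W(t)\big|>\eta\Big)\le C_0(1+T)\,\eta^{-1}e^{-a_0N\eta^2},
\]
where $C_0,a_0>0$ depend only on $n$, $x_0$ and $\Lambda'$.
\end{lemma}

\begin{proof}
Put $\epsilon:=\eta x_0/12$, and cover $[0,T]$ by at most $1+\Lambda'T/\epsilon$ intervals of length $\epsilon/\Lambda'$. Fix one such interval and a patch $i$. Let $V_l(t)$ be either $\ind{X_t^l=i}W_l(t)$ or $\ind{X_t^l=i}$.

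By Hoeffding's inequality, the following both hold with probability at least $1-3e^{-2N\epsilon^2}$. At the left endpoint, $N^{-1}\sum_lV_l$ is within $\epsilon$ of its mean. At most $2\epsilon N$ individuals are exceptional on the interval. On this event, $N^{-1}\sum_lV_l$ varies by at most $3\epsilon$ over the interval, while its mean varies by at most $2\epsilon$. The two thus differ by at most $6\epsilon$ throughout.

When this holds for both choices of $V_l$, the patch is non-empty and the ratio $\langle W\rangle_i(t)$ is within $12\epsilon/x_0=\eta$ of $\E_{t,i}W(t)$. A union bound completes the proof.
\end{proof}

\noindent\textbf{Proof of (i) and (ii):}
Give each individual an independent Poisson process of rate $b+\delta_{\max}$, whose points carry independent marks $U$ uniform on $[-\delta_{\max},b]$. At a point at time $t$, an individual in compartment $k$ is made susceptible if $-\delta_k\le U<0$, and is made infected if $0\le U<(B\bs Z(t-))_k$. This constructs the stochastic model. Let $I_l(t)$ be the indicator that individual $l$ is infected.

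For a deterministic profile $\bs y\le\bs1$, define $I_l^{\bs y}$ from the same initial states, itineraries and marks, with $\bs y(t)$ in place of $\bs Z(t-)$. This process depends only on the data of individual $l$. Given the itinerary and $\xi_0$, its mean solves~\eqref{eq:xi}, so $\E_{t,i}I^{\bs y}(t)=\Psi_i[\bs y](t)$. Lemma~\ref{lem:conc} applies with $\Lambda'=\Lambda+b+\delta_{\max}$.

For $\eta\in(0,1]$, Picard iteration gives profiles satisfying
\[
\bs y^-=\max\{\Psi[\bs y^-]-\eta\bs1,\bs0\},\qquad \bs y^+=\min\{\Psi[\bs y^+]+\eta\bs1,\bs1\}.
\]
Both are $\eta$-solutions, and both are continuous by Assumption~\ref{as:flow}. By Lemma~\ref{lem:conc}, outside an event of probability at most
\begin{equation}\label{eq:bad}
2C_0(1+T)\,\eta^{-1}e^{-a_0N\eta^2},
\end{equation}
we have $\bs y^-\le\langle I^{\bs y^-}\rangle$ and $\langle I^{\bs y^+}\rangle\le\bs y^+$ on $[0,T]$.

Outside that event, we claim that $I_l^{\bs y^-}\le I_l\le I_l^{\bs y^+}$ on $[0,T]$ for all $l$. The three processes agree at time zero and change only at the finitely many Poisson points. If the order holds before a point at time $t$, then averaging gives $\bs y^-\le\bs Z\le\bs y^+$ on $[0,t)$. By continuity, $\bs y^-(t)\le\bs Z(t-)\le\bs y^+(t)$, so the update at $t$ preserves the order. The claim follows by induction, and hence $\bs y^-\le\bs Z\le\bs y^+$ on $[0,T]$.

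Given $\epsilon$, choose $\eta\le1$ by Theorem~\ref{thm:main}(iv), so that $\bs y^\pm$ stay within $\epsilon$ of $\bs z$. Statement (i) follows from~\eqref{eq:bad} with $a=a_0\eta^2/3$ and $T=e^{aN}$. If $R_0>1$, then $\eta$ may be taken proportional to $\epsilon$, which gives the bound in (ii). Survival follows by taking $\epsilon=z^*_{\min}/2$ and using $\bs z(t)\to\bs z^*$.

\smallskip\noindent\textbf{Proof of (iii):}
By continuity of $G$, there is $s\in(0,\delta_{\min})$ such that $\rho(G(\bs c)B)<1$ for $\bs c:=\bs\delta-s\bs1$. Let $\bs u\gg\bs0$ be the Perron vector of $G(\bs c)B$, scaled so that $B\bs u\le\bs c$. Along the itinerary of individual $l$, define
\[
W_l(t):=\int_0^t(B\bs u)_{Y_r^l}\,e_{r,t}(\bs c)\,dr .
\]
Then $W_l\in[0,1]$, $|\dot W_l|\le c_{\max}$, and $\E_{t,i}W(t)\to\rho(G(\bs c)B)\,u_i$. By Lemma~\ref{lem:conc}, there are $q<1$ and $\tau,C,a>0$ such that $\langle W\rangle\le q\bs u$ on $[\tau,T]$ with probability at least $1-C(1+T)e^{-aN}$.

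This event depends only on the itineraries. Condition on itineraries for which it holds, and let $\varphi_l(t)$ be the conditional probability that individual $l$ is infected. The conditional mean of $\bs Z(t)$ is $\langle\varphi\rangle(t)$, so for almost every $t$,
\[
\dot\varphi_l\le(B\langle\varphi\rangle)_{Y_t^l}-\delta_{Y_t^l}\,\varphi_l .
\]
Let $H:=\sup_{t\le T}\max_ie^{st}\langle\varphi\rangle_i(t)/u_i$, which is finite. Integrating the inequality gives $e^{st}\varphi_l(t)\le1+HW_l(t)$ for $t\le T$. Averaging over patches yields
\[
H\le\max\big\{e^{s\tau}/u_{\min},\ 1/u_{\min}+qH\big\}.
\]
Hence $H\le H_0:=e^{s\tau}/((1-q)u_{\min})$, a constant independent of $N$ and $T$. The probability that some individual is infected at time $T$ is therefore at most
\[
N(1+H_0)e^{-sT}+C(1+T)e^{-aN}.
\]
For $T=(2/s)\log N$, this is $O(1/N)$. \qed

\end{document}
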